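# On the Limits of Hypercubes and Independent Priors for Quadratic Functionals

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We ask how much of the difficulty of estimating $\|x\|^2$ from $y=x+\sigma z$, under a convex symmetric constraint, can be certified by hypercubes or by other priors with independent coordinates. Risks are root mean squared errors, and $\sigma$ is at most the radius of the constraint.

For each $0<\gamma<1$ we construct a quadratically convex, but not orthosymmetric, constraint with optimal rate $\sigma^\gamma$ whose hardest hyperrectangle, over all orientations, has the regular rate $\sigma$. We also find the order of the hardest hyperrectangle in the Schatten $p$-balls, $p\ge2$.

We then allow mixtures of $N$ priors, each having independent coordinates in its own orthonormal basis and at least 90% of its mass in the constraint. The largest Bayes risk is found, within absolute constants, for every $N\ge 2$ and every orthogonally invariant convex body of $d\times d$ matrices. On the trace-norm ball of radius $\sigma\sqrt d$ it is of order $\sigma^2\min\{d,\ d^{2/3}(\log N)^{1/3}\}$, while the minimax risk is of order $\sigma^2d$. Finally, consider all finite-dimensional constraints on which the second-moment test of the origin gives the lower bound $r^2$, with $r/\sigma$ large. In the worst case such mixtures give exactly the order $\sigma r\sqrt{\log(r/\sigma)}+\min(r^2,\sigma^2\log N)$.

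*AMS subject classifications.* Primary 62C20; secondary 62G05, 52A23.

*Key Words and Phrases.* Quadratic functionals, hardest hyperrectangle, independent priors, lower bounds, Schatten balls, random polytopes.

## 1. Introduction

Lower bounds for quadratic functionals were developed by Ibragimov *et al* (1987), Bickel and Ritov (1988) and Fan (1991). Fan tests the origin against the vertices of an inscribed hypercube. He shows that this bound and the hardest one-dimensional subproblem together give the optimal rate on regular hyperrectangles and weighted $l_p$-bodies, $p\ge2$. He suggests that the hardest hyperrectangle might capture the difficulty of every quadratically convex constraint. Cai and Low (2005) show that hyperrectangles can fail when $p<2$, where sparse priors are needed. Sparse priors, like the hypercube prior, can be given independent coordinates (Ingster and Suslina (2003)). We ask how far this whole family of arguments can go.

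Suppose that we observe
$$y=x+\sigma z,\qquad x\in\Sigma, \tag{1.1}$$
where $z$ is standard Gaussian noise, and that we estimate $Q(x)=\|x\|^2$. In the white noise model, $Q$ is $\int f^2$. Throughout, $\Sigma$ is a compact convex subset of $l_2$ or of a Euclidean space, with $\Sigma=-\Sigma$. Its radius is $D=\max_\Sigma\|x\|$, and we assume $\sigma\le D$. The minimax risk, and the Bayes risk of a prior $\pi$, are
$$R(\Sigma)=\inf_T\sup_{x\in\Sigma}\{E_x(T-Q(x))^2\}^{1/2},\qquad B(\pi)=\inf_T\Big\{\int E_x(T-Q(x))^2d\pi(x)\Big\}^{1/2}.$$

We compare $R(\Sigma)$ with two quantities. The first is the risk of the hardest hyperrectangle,
$$H(\Sigma)=\sup\Big\{R(\Theta):\ \Theta=\{x_0+\textstyle\sum t_ju_j:|t_j|\le A_j\}\subset\Sigma\Big\}, \tag{1.2}$$
where the centre $x_0$ and the orthonormal system $(u_j)$ are arbitrary.

The second is defined in finite dimension. Call a probability measure $\mu$ *admissible* if its coordinates in some orthonormal basis are independent and $\mu(\Sigma)\ge0.9$. Put
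$$\Pi_N(\Sigma)=\sup\{B(\pi):\ \pi\text{ is a mixture of }\mu_1(\cdot\mid\Sigma),\dots,\mu_N(\cdot\mid\Sigma),\ \mu_i\text{ admissible}\}. \tag{1.3}$$
The marginal laws are unrestricted, and each $\mu_i$ may use a different basis. A bound obtained by testing one such prior against another is a bound on the Bayes risk of their average, so it is at most $\Pi_2$. This covers hypercubes, independent sparse priors and moment-matching pairs of product priors.

Earlier positive results rely on orthosymmetry, that is, invariance under sign changes of the coordinates. See Donoho, Liu and MacGibbon (1990), Donoho and Nussbaum (1990) and, for testing, Li and Neykov (2023). Abdalla, Paouris and Vershynin (2026) study detection for general sets. I know of no earlier bound on what independent priors can achieve when the basis is free, or on how many of them must be mixed.

**Content.** Section 2 treats hyperrectangles. Section 3 gives two tools for bounding $\Pi_N$ from above. We use them in section 4 to find $\Pi_N$ for orthogonally invariant constraints, and in section 5 to find its worst case over convex sets. Section 6 discusses related methods and the scope of the results. Proofs are in section 7.

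The constants in $\lesssim$, $\gtrsim$ and $\asymp$ are absolute unless stated otherwise. We write $\|X\|_p$ for the Schatten norm of a matrix, $|c|_1$ for the $l_1$-norm of a vector, and $\|\cdot\|_\Sigma$ for the norm with unit ball $\Sigma$.

## 2. The hardest hyperrectangle

Take $x_0\in\Sigma$ with $\|x_0\|=D$. The points $x_0$ and $(1-\sigma/D)x_0$ are $\sigma$ apart, and their values of $Q$ differ by at least $\sigma D$. In dimension $m$, we can also use either of the estimators $0$ and $\|y\|^2-m\sigma^2$. Hence
$$H(\Sigma),\ \Pi_2(\Sigma)\gtrsim\sigma D,\qquad R(\Sigma)\lesssim\sigma D+\min(D^2,\sigma^2\sqrt m). \tag{2.1}$$

Our other lower bounds use the usual second-moment argument. For a probability measure $\nu$, put $\chi(\nu)=E\exp(\langle x,x'\rangle/\sigma^2)$, where $x,x'$ are independent with law $\nu$.

**Lemma 1.** *Suppose that $\chi(\nu)\le4$ and $\nu(G)\ge0.4$, where $G\subset\Sigma\cap\{Q\ge q\}$. If a prior $\pi$ dominates the measure $\frac12\delta_0+\frac12\nu(\cdot\cap G)$, then $B(\pi)\gtrsim q$.*

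For the uniform law on the vertices of a centred $n$-cube with half side $l$,
$$\chi=\cosh^n(l^2/\sigma^2)\le\exp\{nl^4/(2\sigma^4)\}. \tag{2.2}$$
In the other direction, a hyperrectangle with a small sum of side lengths is easy.

**Lemma 2.** *If $\Theta\subset\Sigma$ is as in (1.2) and $\sum A_j\le\Lambda$, then $R(\Theta)\lesssim\sigma D+(\sigma^2\Lambda)^{2/3}$.*

Fix $1/2<\beta<3/4$. Let $n_j$ be the least positive integer not of the form $n_a+n_b-n_c$ with $a,b,c<j$. Then $n_j\le j^3$, and the sums $n_a+n_b$, $a\le b$, are distinct. Put $f_x(t)=\sqrt2\sum x_j\cos(2\pi n_jt)$ on $[0,1]$, and
$$\Sigma_\beta=\{x:\ |x_j|\le j^{-\beta}\text{ for all }j,\ \ \|f_x\|_{L^\infty}\le K\}. \tag{2.3}$$

**Theorem 1.** *For a sufficiently large $K=K(\beta)$, the set $\Sigma_\beta$ is quadratically convex, that is, $\{(x_j^2):x\in\Sigma_\beta\}$ is convex. As $\sigma\to0$,*
$$R(\Sigma_\beta)\asymp\sigma^{(8\beta-4)/(4\beta-1)},\qquad H(\Sigma_\beta)\asymp\sigma,$$
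*with constants depending on $\beta$. A truncated quadratic estimator attains the first rate.*

The first exponent takes every value in $(0,1)$. Thus the functional can be nonregular although it is regular on every hyperrectangle in the constraint.

**Remark 1.** The set $\Sigma_\beta$ is not orthosymmetric. Theorem 1 refutes the suggestion in section 7a of Fan (1991) as it is worded. It says nothing against the version which also assumes orthosymmetry, as Donoho, Liu and MacGibbon (1990) do.

The same effect occurs in the matrix analogues of $l_p$-bodies. Let $S_p(r)=\{X\in\mathbb R^{d\times d}:\|X\|_p\le r\}$.

**Theorem 2.** *Let $2\le p\le\infty$, so that $D=rd^{1/2-1/p}$, and let $\sigma\le D$. Then*
$$H(S_p(r))\asymp\sigma D+\min\{D^2,\ \sigma^2d,\ (\sigma^2rd)^{2/3}\}.$$

When $D^2=\sigma^2d$, this is $\sigma^2d^{\,2(1+1/p)/3}$, while the minimax risk is of order $\sigma^2d$ by Theorem 3 below. Hyperrectangles therefore lose a power of $d$ for every $p>2$.

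## 3. Independent priors

Both failures in section 2 can be repaired by letting a tenth of the vertices leave the constraint. Definition (1.3) allows this, so an upper bound for $\Pi_N$ needs a different argument.

Let $\sigma=1$ and $L=\max(1,\log N)$, and let $\Sigma\subset\mathbb R^m$ have nonempty interior. Given an admissible $\mu$ with basis $(u_j)$, draw $x,x'$ independently from $\mu$. For a level $\tau\ge1$, put
$$\xi_j=\langle x-x',u_j\rangle,\qquad v_j=E\min(\xi_j^2,\tau). \tag{3.1}$$

**Lemma 3.** *Let $n\ge1$, $V\le n\tau$ and $me^{-\tau}\le n$. Suppose that for every admissible $\mu$ there is a set $J$ with $|J|\le n$ and $\sum_{j\notin J}v_j\le V$. Then*
$$\Pi_N(\Sigma)\lesssim D+V+\tau+\sqrt{nL}+L+D^2e^{-n}.$$

The next lemma lets the shape of $\Sigma$ restrict the $v_j$. Here and below, the $\varepsilon_j$ are independent uniform signs.

**Lemma 4.** *For admissible $\mu$ there is an event $\mathcal A$, determined by $(|\xi_j|)$ and of probability at least $0.2$, on which*
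$$E_\varepsilon\Big\|\sum\varepsilon_ja_ju_j\Big\|_\Sigma\le8\qquad\text{whenever }0\le a_j\le|\xi_j|\text{ for all }j.$$

## 4. Orthogonally invariant constraints

Let $\Sigma\subset\mathbb R^{d\times d}$ be invariant under left and right multiplication by orthogonal matrices. Define
$$W(t)=\max\{\|X\|_2^2:\ X\in\Sigma,\ \|X\|_4^4\le t\}. \tag{4.1}$$

**Theorem 3.** *For every such $\Sigma$, every $\sigma\le D$ and every $N\ge2$,*
$$\Pi_N(\Sigma)\asymp\sigma D+\min\{\sigma^2d,\ W(\sigma^4d\log N)\},\qquad R(\Sigma)\asymp\sigma D+\min\{\sigma^2d,\ D^2\}.$$

The formula for $R$ is included for comparison. It reflects the known detection threshold for low-rank matrices; see Carpentier and Nickl (2015).

**Corollary 1.** *Let $\sigma\le D$ and $N\ge2$. If $p\ge2$, then $\Pi_N(S_p(r))\asymp R(S_p(r))$. If $1\le p<2$, then*
$$\Pi_N(S_p(r))\asymp\sigma r+\min\Big\{r^2,\ \sigma^2d,\ \big[r^{2p}(\sigma^4d\log N)^{2-p}\big]^{1/(4-p)}\Big\}.$$

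**Example 1.** Take $1\le p<2$ and $r=\sigma\sqrt d$. Then
$$\frac{\Pi_N}{R}\asymp\min\Big(1,\frac{\log N}{d}\Big)^{(2-p)/(4-p)}.$$
On the trace-norm ball, no pair of admissible priors proves more than the order $\sigma^2d^{2/3}$, although the risk is of order $\sigma^2d$. To reach the right order, it is necessary and sufficient that $\log N$ be at least of order $d$.

## 5. Extension to general convex sets

Fan's test of the origin can be carried out with any prior on a sphere. Let $\rho(\Sigma)$ be the supremum of those $r$ for which some prior $\nu$ on $\{x\in\Sigma:\|x\|=r\}$ has $\chi(\nu)\le2$. By Lemma 1, $R(\Sigma)\gtrsim\rho(\Sigma)^2$. The next theorem determines how much of this bound independent priors are guaranteed to recover. Put
$$\psi_N(r)=\sigma r\sqrt{\log(r/\sigma)}+\min(r^2,\ \sigma^2\log N).$$

**Theorem 4.** *There is an absolute constant $r_0$ such that the following hold for $r\ge r_0\sigma$.*

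*i) Every finite-dimensional convex symmetric $\Sigma$ with $\rho(\Sigma)\ge r$ has $\Pi_N(\Sigma)\gtrsim\psi_N(r)$ for all $N\ge2$.*

*ii) There is a symmetric polytope $\Sigma$ of dimension $\lceil r^2/\sigma^2\rceil^2$ with $\rho(\Sigma)=D=r$, $R(\Sigma)\asymp r^2$, and $\Pi_N(\Sigma)\lesssim\psi_N(r)$ for all $N\ge2$.*

The proof obtains the second term of $\psi_N$ from $N$ point masses. On this polytope, therefore, $N$ independent priors improve on $N$ single points by at most a factor of order $\sqrt{\log(r/\sigma)}$.

**Remark 2.** By (2.1), $R/\Pi_2\lesssim m^{1/4}$ in dimension $m$. The polytope has $R/\Pi_2\asymp m^{1/4}/\sqrt{\log m}$. The unbiased estimator $\|y\|^2-m\sigma^2$ is rate optimal on it, so the gap does not come from a need for nonquadratic estimators.

## 6. Discussions

**a) Related methods.** The bounds on side lengths in Theorems 1 and 2 use an averaging argument familiar from Gordon and Lewis (1974), who showed that Schatten classes with $p\neq2$ lack local unconditional structure. The frequencies in (2.3) form a $\Lambda(4)$ set in the sense of Rudin (1960). The estimator in Lemma 3 combines thresholding with the maximum over projections of Laurent and Massart (2000). Replacing a prior by a random sample from it is the soft covering idea of Wyner (1975).

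**b) Cubes and spheres.** Fan shows that cubes can be much better than the spheres of Ibragimov *et al* (1987). This advantage disappears in Theorem 2, where the cubes that attain the bound lie in inscribed Euclidean balls.

**c) Scope.** We treat only the unweighted functional $\|x\|^2$. Theorems 2–4 are nonasymptotic and finite-dimensional. The condition $\mu(\Sigma)\ge0.9$ is used in Lemma 4, so product measures conditioned on rare events are not covered.

## 7. Proofs

We use the following standard facts. For (F1)–(F4), see Vershynin (2018).

**(F1)** An $m\times s$ matrix of independent signs has expected operator norm $\lesssim\sqrt m+\sqrt s$.

**(F2)** A convex 1-Lipschitz function of independent signs exceeds its mean by $t$ with probability at most $2e^{-ct^2}$, for an absolute $c>0$.

**(F3)** For an $m\times s$ sign matrix $A$, $E\sup_{|c|_1\le1}\big|\|Ac\|-\sqrt m\|c\|\big|\lesssim\sqrt{\log 2s}$.

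**(F4)** Let $\Gamma$ be an $m\times n$ standard Gaussian matrix, $n\le m$. Its least singular value is at least $\sqrt m-\sqrt n-t$ with probability at least $1-e^{-t^2/2}$. If $\|\cdot\|_*$ is a norm bounded by the Euclidean norm, then $E\sup_{\|a\|=1}\|\Gamma a\|_*\le E\|g\|_*+\sqrt n$, where $g$ is standard Gaussian in $\mathbb R^m$.

**(F5)** (Spielman and Srivastava (2012).) A matrix $A$ with $s$ columns has $\lfloor\|A\|_2^2/(4\|A\|_\infty^2)\rfloor$ columns whose Gram matrix has least eigenvalue at least $\|A\|_2^2/(4s)$.

**Proof of Lemma 1.** The likelihood ratio of the mixture over $\nu$, relative to $P_0$, has second moment $\chi(\nu)$. Hence the ratio $\ell$ for $\nu(\cdot\mid G)$ has $E_0\ell^2\le25$. By Jensen's inequality under $\ell\,dP_0$, the two errors of any test sum to at least
$$E_0\min(1,\ell)\ge E_0\frac{\ell}{1+\ell}\ge\frac1{1+E_0\ell^2}\ge\frac1{26}.$$
Apply this to the test $\{T\ge q/2\}$. ∎

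**Proof of Lemma 2.** Order the $A_j$ decreasingly, so that $\sum_{j>n}A_j^2\le\Lambda^2/(n+1)$. Let $P$ project onto the span of $x_0,u_1,\dots,u_n$. The estimator $\|Py\|^2-\sigma^2\operatorname{rank}P$ has risk at most
$$\Lambda^2/(n+1)+2\sigma D+\sigma^2\sqrt{2(n+1)}.$$
Take $n=\lfloor(\Lambda/\sigma)^{4/3}\rfloor$ and use $\sigma\le D$. ∎

**Proof of Theorem 1.** Let $|a_j|\le j^{-\beta}$ and $x_j=\varepsilon_ja_j$. The terms of $f_x$ with $2^k\le j<2^{k+1}$ form a trigonometric polynomial of degree at most $8^{k+1}$. By Bernstein's inequality, its supremum is at most twice its maximum over $O(8^k)$ grid points. By Hoeffding's inequality, the expected supremum is then $\lesssim\sqrt{k+1}\,2^{k(1/2-\beta)}$.

These bounds are summable. We can therefore choose $K$ so that $P(x\in\Sigma_\beta)\ge0.9$ for every such $a$. In particular, the set of squares is $\prod_j[0,j^{-2\beta}]$, which is convex.

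Let $n=\lceil\sigma^{-4/(4\beta-1)}\rceil$. The estimator $\sum_1^n(y_j^2-\sigma^2)$ has risk $\lesssim n^{1-2\beta}+\sigma^2\sqrt n+\sigma$, which is of the stated order. For the lower bound, take $a_j=n^{-\beta}$ for $j\le n$ and $a_j=0$ otherwise. Then (2.2) and Lemma 1 give $R(\Sigma_\beta)\gtrsim n^{1-2\beta}$.

Since the sums $n_a+n_b$ are distinct, $\int_0^1|\sum x_je^{2\pi in_jt}|^4dt\le2\|x\|^4$ for all $x\in l_2$. Hence $\int f_x^4\le8\|x\|^4$, and Hölder's inequality gives $\int|f_x|\ge\|x\|/\sqrt8$.

Now let $\Theta\subset\Sigma_\beta$ be a hyperrectangle. By symmetry and convexity, $\Theta-x_0\subset\Sigma_\beta$. Considering all choices of signs, we get $\sum_{j\le k}A_j|f_{u_j}(t)|\le K$ for each $k$ and almost every $t$. Integration gives $\sum A_j\le\sqrt8K$. Lemma 2 and (2.1) yield $H(\Sigma_\beta)\asymp\sigma$. ∎

**Proof of Theorem 2.** Let $s,s'$ be independent sign vectors in $\mathbb R^d$. If $\|u\|_2=1$, then $s^\top us'$ has second moment 1 and fourth moment at most 9, so $E|s^\top us'|\ge1/3$. On $S_p(r)$ we have $|s^\top Xs'|\le rd$. Thus an inscribed hyperrectangle satisfies $\sum A_j|s^\top u_js'|\le rd$, and hence $\sum A_j\le3rd$. Lemma 2 and (2.1) give the upper bound.

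For the lower bound, (2.1) suffices if $d<4$. Otherwise put
$$n=\big\lfloor\min\{(rd/\sigma)^{4/3},\ d^2/16\}\big\rfloor\ge1.$$
A standard Gaussian $d\times d$ matrix has expected $p$-norm at most $2d^{1/2+1/p}$. By (F4) and Markov's inequality, there is a linear map $\Gamma:\mathbb R^n\to\mathbb R^{d\times d}$ such that, for all unit $a$,
$$\|\Gamma a\|_2\ge d/4,\qquad\|\Gamma a\|_p\le2(2d^{1/2+1/p}+\sqrt n).$$
So $S_p(r)$ contains an $n$-dimensional ball of radius $b\gtrsim\min(D,rd/\sqrt n)$. This ball contains a cube with $nl^2=\min(b^2,\sigma^2\sqrt n)$. By (2.2) and Lemma 1,
$$H\gtrsim\min(D^2,\ r^2d^2/n,\ \sigma^2\sqrt n).$$
The choice of $n$ makes $r^2d^2/n\ge\sigma^2\sqrt n$. Together with (2.1), this proves the claim. ∎

**Proof of Lemma 3.** Let $\pi$ be a mixture as in (1.3). By adding and subtracting independent noise, form $y^{(1)}=x+\sqrt2z^{(1)}$ and $y^{(2)}=x+\sqrt2z^{(2)}$ with independent standard noises. Randomization cannot lower the Bayes risk.

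*Step 1: a subspace for each component.* Fix a component $\mu=\mu_i$ and work in its basis. By averaging over $x'_j$, choose constants $h_j$ such that $\zeta_j=x_j-h_j$ satisfies $E\min(\zeta_j^2,\tau)\le v_j$. Put
$$S=\{j\notin J:\ |y^{(1)}_j-h_j|>4\sqrt\tau\}.$$
If $|S|\le8n$, let $F_i$ be the span of $h$ and the $u_j$ with $j\in J\cup S$. Otherwise let $F_i=\{0\}$. Then $\dim F_i\le10n$. Write $b_i$ for the distance from $x$ to $F_i$.

Under $\mu$, the events $\{j\in S\}$ are independent, with probabilities at most $v_j/\tau+e^{-\tau}$. So $E|S|\le2n$, and Chernoff's bound gives $P(|S|>8n)\le e^{-4n}$.

When $|S|\le8n$, we have $b_i^2\le\sum_{j\notin J}Z_j$, where the $Z_j=\zeta_j^2\,1\{j\notin S\}$ are independent. If $|\zeta_j|\ge8\sqrt\tau$, then $P(j\notin S\mid x)\le e^{-\zeta_j^2/16}$. Consequently $EZ_j\lesssim v_j$ and $EZ_j^2\lesssim\tau v_j$.

Since $\mu(\cdot\mid\Sigma)\le\mu/0.9$ and $b_i\le D$ on $\Sigma$, we obtain
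$$Eb_i^4\lesssim V^2+\tau V+D^4e^{-4n}\qquad\text{under }\mu_i(\cdot\mid\Sigma). \tag{7.1}$$

*Step 2: combining the components.* Let $P_i$ project onto $F_i$, and put
$$T=\max_{i\le N}\{\|P_iy^{(2)}\|^2-2\dim F_i\}.$$
Given $x$ and $y^{(1)}$,
$$T-Q(x)-2\sqrt2\langle x,z^{(2)}\rangle=\max_i\{-b_i^2-2\sqrt2\,b_ig_i+2C_i\},$$
where each $g_i$ is standard normal and each $C_i$ is a centred chi-square variable with at most $10n$ degrees of freedom. Now $-2b^2-2g^2\le-b^2-2\sqrt2bg\le2g^2$. If $I$ is the component from which $x$ was drawn, it follows that
$$|T-Q(x)|\le2\sqrt2|\langle x,z^{(2)}\rangle|+2b_I^2+2\max_ig_i^2+2\max_i|C_i|.$$
By the normal and chi-square tail bounds and a union bound, the two maxima have $L^2$-norms $\lesssim L$ and $\lesssim\sqrt{nL}+L$. With (7.1), this proves the lemma. ∎

**Proof of Lemma 4.** We have $P(\|x-x'\|_\Sigma>2)\le0.2$. Given $(|\xi_j|)$, the difference $x-x'$ has the law of $X=\sum\varepsilon_j|\xi_j|u_j$. Let $\mathcal A$ be the event that $P_\varepsilon(\|X\|_\Sigma>2)\le1/4$. Markov's inequality gives $P(\mathcal A)\ge0.2$.

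For any norm, $E_\varepsilon\|X\|^2\le2(E_\varepsilon\|X\|)^2$ (Latała and Oleszkiewicz (1994)). By the Paley–Zygmund inequality, $\|X\|_\Sigma$ is at least a quarter of its conditional mean with conditional probability at least $9/32$. Hence $E_\varepsilon\|X\|_\Sigma\le8$ on $\mathcal A$. Finally, $E_\varepsilon\|\sum\varepsilon_ja_ju_j\|_\Sigma$ is convex and even in each $a_j$, so it is nondecreasing in $|a_j|$. ∎

**Proof of Theorem 3.** Rescale so that $\sigma=1$. Scaling $X$ in (4.1) shows that $W(\kappa t)\le\sqrt\kappa\,W(t)$ for $\kappa\ge1$. We may thus use either $\log N$ or $L$ inside $W$.

*Lower bound.* Choose a diagonal $\Lambda=\operatorname{diag}(\lambda_a)\in\Sigma$ with
$$\|\Lambda\|_2^2=q:=\min\{d,W(d\log N)\},\qquad\|\Lambda\|_4^4\le d\log N.$$
Let $S$ be a $d\times d$ sign matrix. By (F1), there is an absolute $\kappa\ge2$ with $P(\|S\|_\infty\le\kappa\sqrt d)\ge0.9$. For orthogonal $U$, let $\mu_U$ be the law of $U\Lambda S/(\kappa\sqrt d)$.

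The coordinates of $\mu_U$ in the basis $(Ue_ae_b^\top)$ are independent, and $Q=q/\kappa^2$ on its support. Every contraction is a convex combination of orthogonal matrices, so $\mu_U(\Sigma)\ge0.9$. Thus $\mu_U$ is admissible.

For independent sign vectors $s,s'$ and a matrix $M$ with $\|M\|_\infty\le1/4$, comparison of Laplace transforms with Gaussian vectors gives
$$Ee^{s^\top Ms'}\le\det(I-M^\top M)^{-1/2}\le e^{\|M\|_2^2}.$$
Let $x\sim\mu_U$ and $x'\sim\mu_{U'}$ be independent, and put $O=U^\top U'$. Apply the last bound to each of the $d$ columns, with $M=\Lambda O\Lambda/(\kappa^2d)$. This gives
$$Ee^{\langle x,x'\rangle}\le\exp\Big\{\frac1{\kappa^4d}\sum_{a,b}\lambda_a^2\lambda_b^2O_{ab}^2\Big\}. \tag{7.2}$$
For $O=I$, the right side is at most $N$. For Haar distributed $O$, Jensen's inequality with weights $\lambda_a^2\lambda_b^2/q^2$ bounds its mean by $E\exp(dO_{11}^2/16)$. This is at most 2, because the even moments of $\sqrt d\,O_{11}$ are at most those of a standard normal variable.

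Let $\nu$ be the average of $N-1$ measures $\mu_U$ with independent Haar matrices $U$. Then $E\chi(\nu)\le N/(N-1)+2\le4$. Fix a choice with $\chi(\nu)\le4$. Give weight $1/2$ to $\delta_0$ and share the rest equally among these $\mu_U(\cdot\mid\Sigma)$. Lemma 1 gives $\Pi_N\gtrsim q$, and (2.1) adds the term $D$.

Letting $N\to\infty$ gives the lower bound for $R$. Its upper bound is (2.1).

*Upper bound.* Put $w=W(dL)$. By (2.1), we may assume that $w<\min(d,D^2)$ and $D<d$. Since $w<D^2$, some $X\in\Sigma$ has $\|X\|_4^4=dL$. Hence $w\ge\sqrt{dL}$, and so $L\le w$. Set
$$\tau=1+\log(d^2L/w^2),\qquad\theta=L/w,\qquad K=10^4.$$
Then $1\le\tau\le1+\log d\le2w$ and $\tau\le1+2\log(dL/w)\le2dL/w$. We claim that every admissible $\mu$ satisfies
$$\sum_j\min(v_j,\theta)\le Kw. \tag{7.3}$$

Suppose not. Choose $c_j\in[0,1]$ such that $\bar v_j=c_j^2v_j\le\theta$ and $\sum\bar v_j=Kw$. Put
$$\eta_j=c_j\operatorname{sign}(\xi_j)\min(|\xi_j|,\sqrt\tau),\qquad X=\sum\eta_ju_j.$$
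The $\eta_j$ are independent and symmetric, with variances $\bar v_j$. Also $\sum\bar v_j^2\le KL$ and $\sum E\eta_j^4\le\tau Kw$.

Expand $\operatorname{tr}(XX^\top)^2$, and bound the crossing terms by $\operatorname{tr}(u_ju_k^\top)^2\le\|u_ju_k^\top\|_2^2$. This gives
$$E\|X\|_4^4\le\Big\|\sum\bar v_ju_ju_j^\top\Big\|_2^2+2\Big\|\sum\bar v_ju_j^\top u_j\Big\|_2^2+\sum E\eta_j^4.$$
For any matrix $A$ and any orthonormal basis $(u_j)$ of $\mathbb R^{d\times d}$, we have $\sum\|Au_j\|_2^2=d\|A\|_2^2$. Therefore
$$\Big\langle A,\sum\bar v_ju_ju_j^\top\Big\rangle=\sum\bar v_j\langle Au_j,u_j\rangle\le\Big(d\sum\bar v_j^2\Big)^{1/2}\|A\|_2.$$
The same holds for the transposed sum. It follows that
$$E\|X\|_4^4\le3KdL+\tau Kw\le5KdL.$$

Now consider three events.

- By Markov's inequality, $\|X\|_4^4\le500KdL$ with probability at least $0.99$.
- The variable $\|X\|_2^2$ has mean $Kw$ and variance at most $2Kw^2$, so $\|X\|_2^2\ge Kw/2$ with probability at least $0.99$.
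- By Lemma 4, $\|X\|_\Sigma\le16$ with probability at least $0.1$.

Some $X$ has all three properties. Then $X/(500K)^{1/4}$ is feasible in the definition of $W(dL)$. Hence $K/2\le\sqrt{500K}$, which is false. This proves (7.3).

Take $J=\{j:v_j>\theta\}$, $V=Kw$ and $n=Kw^2/L$. By (7.3), $|J|\le n$ and $\sum_{j\notin J}v_j\le V$. Also $V\le n$, $d^2e^{-\tau}\le n$ and $n\ge d>D$. Lemma 3 gives $\Pi_N\lesssim D+w$. ∎

**Proof of Corollary 1.** For $p\ge2$, multiples of the identity give $W(t)\ge\min(D^2,\sqrt{dt})$. For $p<2$, Hölder's inequality gives
$$W(t)\le\min\{r^2,\ \sqrt{dt},\ (r^{2p}t^{2-p})^{1/(4-p)}\}.$$
Multiples of a projection of rank $k$ give $W(t)\ge\min(r^2k^{1-2/p},\sqrt{kt})$. Maximizing over $1\le k\le d$ matches the upper bound within a constant. Now apply Theorem 3. ∎

**Proof of Theorem 4.** Let $\sigma=1$, and let $r$ be large.

*Part i).* Shrinking a prior towards the origin preserves $\chi\le2$, by Jensen's inequality. Symmetrizing it does too, since $\chi$ is convex in the prior. After halving $r$ if necessary, we thus have a symmetric prior $\nu$ on $\{x\in\Sigma:\|x\|=r\}$ with $\chi(\nu)\le2$.

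Shrink $\nu$ to radius $r_1=\min(r,\sqrt{\log N})$ and draw $N-1$ points from it. Their empirical measure has $E\chi\le e^{r_1^2}/(N-1)+2\le4$. Point masses in $\Sigma$ are admissible, so Lemma 1 gives $\Pi_N\gtrsim r_1^2$.

For the other term, we build an orthonormal system from a sample of $\nu$. Symmetry gives $E\cosh\langle x,x'\rangle\le2$, and so $E\langle x,x'\rangle^2\le2$. Hence there are $s=\lceil r^{9/4}\rceil$ unit vectors in $\Sigma/r$ whose Gram matrix $G$ satisfies
$$\|G-I\|_2^2\le2s^2/r^4\le3\sqrt r.$$
The eigenvalues of $G$ above 2 have sum at most $2\|G-I\|_2^2\le s/2$. Project the vectors off the corresponding singular directions. The resulting matrix $A$ has $\|A\|_\infty^2\le2$ and $\|A\|_2^2\ge s/2$.

Projection can only decrease a Gram matrix. By (F5), therefore, $n=\lfloor s/16\rfloor$ of the original vectors have Gram matrix $G_0\succeq I/8$. Let $\Phi$ have these vectors as columns. Then $U=\Phi G_0^{-1/2}$ has orthonormal columns, and $\Delta=G_0^{-1/2}-I$ satisfies $\|\Delta\|_2\lesssim\|G_0-I\|_2\lesssim r^{1/4}$.

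Put $a^2=(\log r)/8$ and $k=r/(20a)$. Let $\eta_1,\dots,\eta_n$ be independent, equal to $\pm a$ with probability $k/(2n)$ each, and zero otherwise. Let $\mu$ be the law of $U\eta=\Phi(\eta+\Delta\eta)$. This vector lies in $\Sigma$ whenever $|\eta+\Delta\eta|_1\le r$. Moreover,
$$E|\eta+\Delta\eta|_1\le ka+\sqrt n\,(E\|\Delta\eta\|^2)^{1/2}=r/20+a\sqrt k\,\|\Delta\|_2\le r/10.$$
So $\mu$ is admissible. Next,
$$\chi(\mu)=\{1+(k/n)^2(\cosh a^2-1)\}^n\le\exp(k^2r^{1/8}/n)\le2.$$
By Chebyshev's inequality, $Q\ge a^2k/2$ with probability at least $1/2$. Lemma 1 gives $\Pi_2\gtrsim a^2k\asymp r\sqrt{\log r}$.

*Part ii), Step 1: the polytope.* Put $M=\lceil r^2\rceil$ and $m=M^2$. Let $\Phi$ have $\lceil e^{2M}\rceil$ independent columns $\phi_i$, uniform on $\{\pm m^{-1/2}\}^m$. Define
$$\Sigma=\{\Phi c:\ |c|_1\le r\}.$$
We can fix $\Phi$ so that its columns span $\mathbb R^m$ and, for an absolute $C_1\geq 1$:

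(a) the uniform law on the points $r\phi_i$ has $\chi\le2$;

(b) $\|c\|\le\|\Phi c\|+C_1|c|_1/\sqrt M$ for all $c$;

(c) $\sum_{i\in S}\|P\phi_i\|^2\le C_1(k+|S|/M)$ for every set $S$ and every orthogonal projection $P$ of rank $k\le M$.

Indeed, the columns span with probability tending to one. By (2.2), $E(\chi-1)\le e^{-M}+e^{1/2}-1\le0.7$. Since $\chi\ge1$, property (a) has probability at least $0.3$. By (F3), property (b) has probability at least $0.95$ if $C_1$ is large.

For (c), fix $k$ and a set $S$ of size $s$, and let $\Phi_S$ be the corresponding submatrix. The function $\sup_P\|P\Phi_S\|_2$ is convex and 1-Lipschitz in $\Phi_S$. By (F1), its mean is
$$\lesssim\sqrt k\,(1+\sqrt{s/m})\le\sqrt k+\sqrt{s/M}.$$
By (F2), it exceeds its mean by more than a large constant times $\sqrt{sM/m}=\sqrt{s/M}$ with probability at most $e^{-5Ms}$. There are at most $e^{4Ms}$ pairs $(k,S)$ for each $s$. So (c) holds with probability tending to one.

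By (a) and Lemma 1, $\rho(\Sigma)=D=r$ and $R(\Sigma)\asymp r^2$.

*Step 2: cubes that nearly fit in $\Sigma$ are small.* Let $e_1,\dots,e_k$ be orthonormal, with $k\le M$, and put $Y=\sum\varepsilon_be_b$. We claim that, for an absolute $C_2$ and every $a>0$,
$$E\|aY\|_\Sigma\le8\quad\Longrightarrow\quad ak\le C_2r. \tag{7.4}$$

Let $P$ project onto the span of the $e_b$. Put $t^2=72C_1$ and $S=\{i:\|P\phi_i\|^2>t^2/k\}$. The term $C_1|S|/M$ in (c) is at most half of the left side of (c). Hence $\sum_{i\in S}\|P\phi_i\|^2\le2C_1k$.

For $i\notin S$ we always have $|\langle\phi_i,Y\rangle|\le t$. Thus $Z=\sum_i(|\langle\phi_i,Y\rangle|-t)_+^2$ satisfies
$$EZ\le\sum_{i\in S}\frac{E\langle\phi_i,Y\rangle^4}{t^2}\le\frac3{t^2}\sum_{i\in S}\|P\phi_i\|^2\le\frac k{12}.$$
By Markov's inequality, some choice of signs gives both $Z\le k/4$ and $aY=\Phi c$ with $|c|_1\le16r$. For that choice, (b) yields
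$$ak=\sum_ic_i\langle\phi_i,Y\rangle\le t|c|_1+\|c\|\sqrt Z\le16tr+\Big(a\sqrt k+\frac{16C_1r}{\sqrt M}\Big)\frac{\sqrt k}2.$$
Since $k\le M$, this proves (7.4).

*Step 3: the Bayes risk.* Take $\tau=\log m$ and $k=\lfloor C_2r/\sqrt\tau\rfloor+1\le M$. Let $\mu$ be admissible. We show that, on the event $\mathcal A$ of Lemma 4,
$$\sum_j\min(\xi_j^2,\tau)<2k\tau. \tag{7.5}$$

Otherwise we can form $k$ disjoint blocks of indices, each contributing between $\tau$ and $2\tau$ to this sum. Choose $0\le a_j\le|\xi_j|$, vanishing outside the blocks, with $\sum a_j^2=\tau$ on each block. The $k$ block sums $\sum\varepsilon_ja_ju_j$ are orthogonal and have length $\sqrt\tau$. Multiplying each by a further independent sign does not change their joint law. By Lemma 4, some value of the inner signs satisfies the hypothesis of (7.4) with $a=\sqrt\tau$. This contradicts the choice of $k$.

The sum in (7.5) has independent terms, mean $\sum v_j$ and variance at most $\tau\sum v_j$. If $\sum v_j\ge40\tau$, the sum is at least half its mean with probability at least $0.9$. Since $P(\mathcal A)\ge0.2$, we conclude that
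$$\sum v_j\le V:=\max(40,4k)\,\tau\lesssim r\sqrt{\log r}.$$
Apply Lemma 3 with $J=\emptyset$ and $n=\max(r,V/\tau)\asymp r$. As $\sqrt{rL}\le r+L$, it gives $\Pi_N\lesssim r\sqrt{\log r}+L$. Also $\Pi_N\le D^2=r^2$. Together these give $\Pi_N\lesssim\psi_N(r)$. ∎
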